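# On the Degeneracy of Standard Quadratic Optimization Problems for Weighted Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze's standard quadratic program for the maximum weight clique problem is given by an $n\times n$ matrix $C(\mathbf w)$. For equal weights this matrix has no vanishing principal minor, and he asked whether it is non-singular for all rational weights. We show that this fails already in the tridiagonal $4\times4$ case, and determine how far non-degeneracy extends. For every graph and all positive real weights, the rank is at least a constant times $n/\log^3 n$. For weights which are powers of two, the least possible rank has the exact order $n/\sqrt{\log n}$, and the Karush-Kuhn-Tucker points can fill a convex set whose codimension has this order. For weights from a fixed set of positive rationals with $k$ different 2-adic valuations, the largest dimension of the set of these points is $(1-1/k+o(1))n$. We also characterize the sets of weights, and the graphs, for which no principal minor can vanish.

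**Key words:** Maximum weight clique, Minimum rank, Quadratic programming, Replicator dynamics

## 1. Introduction

Let $\mathcal G$ be an undirected graph on $n$ nodes with positive weights $w_i$, and put $d_i=1/(2w_i)$. The *Comtet class* of Bomze [3] consists of the symmetric matrices $C$ with $c_{ii}=d_i$, with $c_{ij}=0$ for adjacent nodes, and with $c_{ij}\ge d_i+d_j$ for distinct non-adjacent nodes. For any such $C$ consider the standard quadratic program (QP)

$$\mathbf x'C\mathbf x\to\min!\qquad\text{subject to }\mathbf x\in\Delta=\{\mathbf x\ge\mathbf o:\mathbf e'\mathbf x=1\},\tag{1.1}$$

where $\mathbf e=[1,\dots,1]'$. Its local solutions are strict and correspond to the maximal cliques, and its global solutions correspond to the cliques of maximum weight [3, Theorem 7]. They are sought by following the replicator dynamics

$$\dot x_i=x_i[\mathbf x'C\mathbf x-(C\mathbf x)_i],\qquad i=1,\dots,n,\tag{1.2}$$

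or its discrete time version. Every Karush-Kuhn-Tucker (KKT) point of (1.1) is stationary under (1.2).

The canonical member $C(\mathbf w)$ of the class has $c_{ij}=d_i+d_j$ for distinct non-adjacent nodes. If $H$ is the adjacency matrix of the complement $\overline{\mathcal G}$, then

$$C(\mathbf w)=\tfrac12(DB+BD),\qquad D=\operatorname{diag}(d_i),\quad B=I+2H.\tag{1.3}$$

All principal minors of $B$ are odd. So for equal weights no principal minor of $C(\mathbf w)$ vanishes (cf. [5]), which is the hypothesis of the convergence theorem in [3]. For unequal weights, [3, Section 5] gives a singular example with irrational weights, due to Neumaier. It also reports an unsuccessful search among tridiagonal $4\times4$ matrices with integers $d_i\le1000$, and raises the question whether rational weights always give a non-singular matrix.

Later work studies replicator heuristics for (1.1) [4], generic strict complementarity [10], and generalized KKT points in the unweighted case [2]. We know of no answer to the question in the literature. The answer is negative, since

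$$\begin{bmatrix}3520&5032&0&0\\5032&1512&1677&0\\0&1677&165&330\\0&0&330&165\end{bmatrix}\begin{bmatrix}-1887\\1320\\4472\\-8944\end{bmatrix}=\mathbf o.\tag{1.4}$$

Our main concern is the extent of this failure. For a non-empty set $\Omega$ of positive reals, consider all graphs on $n$ nodes with weights in $\Omega$. Let $\nu_\Omega(n)$ be the largest nullity of $C(\mathbf w)$, and let $\delta_\Omega(n)$ be the largest dimension of the set of KKT points of (1.1) with $C=C(\mathbf w)$. For $\Omega=(0,\infty)$ we shall prove

$$\frac{n}{650\log_2^3(4n)}\ \le\ n-\nu_\Omega(n)\ \le\ n-\delta_\Omega(n)\ =\ O\!\left(\frac n{\sqrt{\log n}}\right).\tag{1.5}$$

The examples behind the upper bound have integer weights. In them, the trajectory of (1.2) from the barycenter ends in a convex set of KKT points of dimension $n-o(n)$.

Section 2 turns certain low-rank matrices into graphs with large sets of KKT points. Section 3 shows that singularity is governed by a parity condition on the weights, and determines $\lim\delta_\Omega(n)/n$ for every set $\Omega$ of positive rationals. Section 4 proves (1.5), and shows that its upper bound is sharp for powers of two. Section 5 characterizes the graphs for which no principal minor vanishes, whatever the weights. Section 6 treats other members of the Comtet class.

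## 2. From integer matrices to graphs with many KKT points

Let $C$ be symmetric with non-negative entries and positive diagonal. Call $C$ *balanced* if its indices can be partitioned so that the space $\mathcal U$ of vectors constant on each cell has three properties: $C\mathcal U\subseteq\mathcal U$; $C$ is positive definite on $\mathcal U$; and $C\mathbf y=\mathbf e$ for some $\mathbf y\in\mathcal U$ with positive coordinates. Positive $1\times1$ matrices are balanced, and so are direct sums of balanced matrices. For the use of equitable partitions in the unweighted problem see [2].

**PROPOSITION 1.** *(a) The stationary points of (1.2) with support $S$ lie in a translate of the kernel of the principal submatrix $C_S$. Hence $\delta_\Omega(n)\le\nu_\Omega(n)$.*

*(b) If $C$ is balanced, the KKT points of (1.1) with full support form a convex set of dimension $n-\operatorname{rank}C$. The trajectory of (1.2) starting at $\mathbf e/n$ converges to one of them.*

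*Proof.* (a) Two such points satisfy $C_S\mathbf x=\mu\mathbf e$ and $C_S\tilde{\mathbf x}=\tilde\mu\mathbf e$, where $\mu=\tilde{\mathbf x}'C_S\mathbf x=\tilde\mu$. For the last assertion, note that $C(\mathbf w)_S$ is the matrix of an induced subgraph. Moreover $\nu_\Omega$ is non-decreasing, because adding a node adjacent to all others preserves the nullity.

(b) Put $\mathbf x^*=\mathbf y/\mathbf e'\mathbf y$. The kernel of $C$ is orthogonal to $\mathbf e=C\mathbf y$. So the points in question are exactly the positive vectors in $\mathbf x^*+\ker C$. As $\mathcal U$ is closed under coordinatewise products, the trajectory stays in $\mathcal U$. Along it,

$$\frac{d}{dt}\sum_i x_i^*\log x_i=(\mathbf x-\mathbf x^*)'C(\mathbf x-\mathbf x^*)\ge c\|\mathbf x-\mathbf x^*\|^2$$

with $c>0$. The sum is bounded above, so the Lipschitz function $\|\mathbf x(t)-\mathbf x^*\|^2$ is integrable and tends to zero. □

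The next result lets us replace the zeros and ones of $H$ by arbitrary integers, even on the diagonal. Finite geometries are used for a similar purpose by Bukh [6], who studies low-rank matrices with few distinct entries.

**PROPOSITION 2.** *For $1\le a,b\le p$ let $g_a>0$ and $f_{ab}=f_{ba}>0$, and let $z_{ab}=z_{ba}$ be integers. Put*

$$X=\operatorname{diag}(g_a)+[f_{ab}z_{ab}],\qquad Z=3+\max|z_{ab}|,\qquad\kappa=\frac{\max_{a,b}\max\{g_a,f_{ab}\}}{\min_a f_{aa}}.$$

*Let $0<\varepsilon\le1/3$ and let $q\ge p^2\kappa Z/\varepsilon$ be prime. For a graph whose nodes have types in $\{1,\dots,p\}$, let $C$ have diagonal entry $g_a$ at nodes of type $a$, entry $f_{ab}$ at distinct non-adjacent nodes of types $a,b$, and zeros elsewhere. Then for every $n$ there is such a graph on $n$ nodes for which $C$ is balanced and*

$$\operatorname{rank}C\le\frac{\operatorname{rank}X+\varepsilon}{p}\,n+pq^3.\tag{2.6}$$

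*Proof.* Let $J$ denote an all-ones matrix. The affine plane $\mathbb F_q^2$ has $q+1$ parallel classes of lines. Let $P_t$ be the $0/1$ matrix of order $q^2$ indicating that two points, possibly equal, lie on one line of class $t$. It has rank $q$. For $0\le z\le Z-2$, the sum $L_z=\sum_{t=1}^z(P_t-I)$ is the adjacency matrix of a $z(q-1)$-regular graph, and $\operatorname{rank}(L_z+zI)\le zq$. Define

$$T_{-z}=L_z\otimes I_q,\qquad T_z=L_z\otimes(J_q-I_q).$$

Then $T_{-z}+zI=(L_z+zI)\otimes I_q$ and $T_z-zI=L_z\otimes J_q-(L_z+zI)\otimes I_q$. Thus, whenever $|z|\le Z-2$, the matrix $T_z$ is the adjacency matrix of a regular graph of degree at most $(Z-2)q^2$ on $q^3$ nodes, and $\operatorname{rank}(T_z-zI)\le(Z-1)q^2$.

Take $q^3$ nodes of each type, and let the complement graph have the adjacency blocks

$$H_{ab}=T_{z_{ab}}\quad(a\ne b),\qquad H_{aa}=J-I-T_{-1-z_{aa}}.$$

In all cases $\operatorname{rank}(H_{ab}-z_{ab}I)\le Zq^2$. So the resulting matrix $C_0$ differs from $X\otimes I$ by a matrix of rank at most $p^2Zq^2\le\varepsilon q^3$.

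Each block of $C_0$ has constant row sums. These sums form a symmetric $p\times p$ matrix $q^3(F+E)$ with $F=\operatorname{diag}(f_{aa})$ and

$$|E_{ab}|\le\frac{\kappa Z}{q}\min_c f_{cc}\le\frac1{3p}\min_c f_{cc}.$$

Hence $F+E$ is positive definite and $\|EF^{-1}\|_\infty\le1/3$. By the Neumann series, the solution of $(F+E)\mathbf u=\mathbf e$ satisfies $\|F\mathbf u-\mathbf e\|_\infty\le1/2$, so it is positive. Therefore $C_0$ is balanced, with the types as cells.

Finally let $C$ be the direct sum of $\lfloor n/(pq^3)\rfloor$ copies of $C_0$ and fewer than $pq^3$ copies of $[g_1]$. □

Call a symmetric matrix $K$ a *seed* if $K-\frac12I$ has integer entries $z_{ab}$. For a positive diagonal matrix $D$, Proposition 2 applies to $X=DK+KD$ with $g_a=d_a$ and $f_{ab}=d_a+d_b$. The matrices it produces are then of the form $C(\mathbf w)$, with the weights $1/(2d_a)$.

## 3. Weights which exclude singular matrices

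Say that $\Omega$ has an *odd relation* if $P(\omega_1,\dots,\omega_k)=0$ for some $\omega_a\in\Omega$ and some homogeneous integer polynomial $P$ such that $P(1,\dots,1)$ is odd.

The set $\{1,2\}$ has an odd relation. So have Neumaier's weights, which satisfy $\omega_1^2-7\omega_1\omega_2+\omega_2^2=0$. The positive odd integers have none. Neither has $\{1,\sqrt3\}$, since $\sqrt3\mapsto1$ defines a ring homomorphism $\mathbb Z[\sqrt3]\to\mathbb F_2$.

The following dichotomy parallels a criterion in [6], where all off-diagonal positions have the same set of admissible entries.

**THEOREM 3.** *(a) If $\Omega$ has no odd relation, then for every graph with weights in $\Omega$ all principal minors of $C(\mathbf w)$ are non-zero, and (1.2) has at most $2^n-1$ stationary points.*

*(b) If $\Omega$ has an odd relation, then $\delta_\Omega(n)\ge cn$ for some $c>0$ and all large $n$.*

*Proof.* (a) Let $W=\operatorname{diag}(w_i)$. The matrix $2WC(\mathbf w)W$ has diagonal entries $w_i$ and off-diagonal entries $(w_i+w_j)h_{ij}$. Its determinant is a homogeneous integer polynomial in $\mathbf w$ with the odd value $\det B$ at $\mathbf e$, so it cannot vanish. The same holds for induced subgraphs. Now use Proposition 1(a).

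(b) By Propositions 1 and 2, it suffices to find a seed $K$ and weights in $\Omega$ for which the matrix $X$ is singular. Let $P$ be an odd relation. The Laurent polynomial

$$\prod_{\sigma_2,\dots,\sigma_k\in\{-1,1\}}P(1,x_2^{\sigma_2},\dots,x_k^{\sigma_k})$$

is invariant under each inversion $x_a\mapsto1/x_a$. So it is an integer polynomial $F$ in the quantities $t_a=(1+x_a)(1+1/x_a)$. Since $F(4,\dots,4)$ is odd, the constant term $c_0$ of $F$ is odd. From now on let $x_a=\omega_a/\omega_1$, so that $F(t_2,\dots,t_k)=0$.

We first build a non-symmetric matrix $L$. Take a root $0$ of weight $\omega_1$. For each non-constant term $c\,t_{a_1}\cdots t_{a_h}$ of $F$, attach a directed cycle of length $2h$ through the root, on otherwise new nodes. Its weights, beginning at the root, are $\omega_1,\omega_{a_1},\dots,\omega_1,\omega_{a_h}$. Put $L_{ij}=c$ on its first arc and $L_{ij}=-1$ on its other arcs. Put $L_{00}=c_0/2$ and $L_{ii}=1/2$ for $i\neq0$, and let all remaining entries vanish.

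Define $\mathbf v$ by $v_0=1$ and $v_i=(1+d_j/d_i)v_j$ for each arc $i\to j$ with $i\ne0$. The matrix $D^{-1}(DL+LD)$ has entries $(1+d_j/d_i)L_{ij}$. Its rows $i\neq0$ annihilate $\mathbf v$ by construction, and row $0$ gives $F(t_2,\dots,t_k)=0$. So $DL+LD$ is singular.

To restore symmetry, put $\widehat D=D\oplus D\oplus D$ and

$$K_0=\begin{bmatrix}0&L&0\\L'&0&0\\0&0&\frac12I\end{bmatrix},\qquad\Pi=\begin{bmatrix}I&0&I\\0&I&I\\I&I&I\end{bmatrix},\qquad K=\Pi'K_0\Pi.$$

Since $L-\frac12I$ is an integer matrix, $K$ differs by an integer matrix from

$$\frac12\begin{bmatrix}I&2I&2I\\2I&I&2I\\2I&2I&3I\end{bmatrix}.$$

Thus $K$ is a seed. As $\Pi$ commutes with $\widehat D$, the matrix $X=\widehat DK+K\widehat D=\Pi'(\widehat DK_0+K_0\widehat D)\Pi$ is singular. □

For rational weights the best constant can be found. Recall that the 2-adic valuation of a positive rational is the exponent of $2$ in its prime factorization.

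**THEOREM 4.** *Let $\Omega$ be a set of positive rationals with exactly $k$ different 2-adic valuations, $1\le k\le\infty$. Then $\nu_\Omega(n)\le(1-1/k)n$ for all $n$, and*

$$\lim_{n\to\infty}\frac{\delta_\Omega(n)}n=\lim_{n\to\infty}\frac{\nu_\Omega(n)}n=1-\frac1k.$$

*Proof.* The case $k=\infty$ follows from the others by passing to subsets, so let $k$ be finite. At least $n/k$ nodes have weights of equal valuation. A common factor turns these weights into odd integers, so the corresponding principal submatrix is non-singular by Theorem 3(a). This proves the upper bound.

For the lower bound, choose $k$ weights with different valuations. After a common scaling, which affects no rank, the numbers $d_1,\dots,d_k$ are integers with different valuations $v_1,\dots,v_k$. Let $N$ be the least common multiple of the odd parts of all $d_a+d_b$ with $a\le b$. Define a symmetric matrix $K$ of order $2k$ by the blocks

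$$K_{ab}=\frac{N}{d_a+d_b}R^{v_a+v_b},\qquad R=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad R^2=2I.\tag{3.7}$$

If $v_a<v_b$, then $d_a+d_b$ has valuation $v_a$ and $R^{v_a+v_b}=2^{v_a}R^{v_b-v_a}$. So $K_{ab}$ is an integer matrix. Further, $K_{aa}=(N2^{v_a}/d_a)\frac12I$ is an odd multiple of $\frac12I$. Hence $K$ is a seed.

With $D=\operatorname{diag}(d_aI_2)$, the matrix $X=DK+KD$ has the blocks $NR^{v_a}R^{v_b}$, so its rank is two. Propositions 1 and 2 give $\liminf\delta_\Omega(n)/n\ge1-(2+\varepsilon)/(2k)$ for every small $\varepsilon>0$. □

Thus the weights $1$ and $3$ always give finitely many KKT points. The weights $1$ and $2$ can give a convex set of them of dimension $n/2-o(n)$.

## 4. The smallest possible rank

Letting $k$ grow with $n$ in (3.7) gives the upper bound in (1.5). For powers of two, no construction does better by more than a constant factor.

**THEOREM 5.** *For $\Omega=\{1,2,4,8,\dots\}$, both $n-\nu_\Omega(n)$ and $n-\delta_\Omega(n)$ are $\Theta(n/\sqrt{\log n})$. The upper bounds are attained by balanced matrices.*

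*Proof.* Use (3.7) with $d_a=2^{a-1}$. Then $N\le\prod_{j=1}^{k-1}(2^j+1)\le2^{k^2}$. In Proposition 2 we have $p=2k$, $\kappa\le2^k$ and $Z=2^{O(k^2)}$. For $\varepsilon=1/3$, Bertrand's postulate therefore supplies an admissible $q$ with $pq^3\le2^{ck^2}$, where $c$ is an absolute constant. Choose $k=\lfloor\sqrt{(\log_2n)/(2c)}\rfloor$. By (2.6) we obtain a balanced matrix of rank at most $2n/k+\sqrt n$, whose weights can be scaled into $\Omega$. Proposition 1 gives the upper bounds.

Conversely, let $C(\mathbf w)$ have rank $r$, and scale so that $d_i=2^{a_i}$ with integers $a_i\ge0$. Put $\tau=n/(2r)$, take an odd positive integer $h\le\tau$, and let $N_h=2^h-1$. A sum of two powers of two is coprime to $N_h$. Indeed, modulo a common prime divisor some power of $2$ would equal $-1$, and raising it to the power $h$ would give $1=-1$.

So if $a_i\equiv s\pmod h$ with $0\le s<h$, then (1.3) yields

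$$b_{ij}\equiv2c_{ij}(2^s+d_j)^{-1}\pmod{N_h}.$$

For fixed $s$, the right-hand sides form a submatrix of $2C(\mathbf w)$ with its columns multiplied by integers. Hence $B=B_0+N_hB_1$ with integer matrices $B_0,B_1$ and $\operatorname{rank}B_0\le hr\le n/2$. By multilinearity in the rows, $N_h^{\lceil n/2\rceil}$ divides $\det B$. Since $0<|\det B|\le(2n)^n$, we conclude that

$$\operatorname{lcm}\{2^h-1:h\le\tau,\ h\text{ odd}\}\le4n^2.\tag{4.8}$$

Let $\Phi_h$ be the cyclotomic polynomials and $\varphi$ Euler's function. A prime $\pi$ divides $\Phi_h(2)$ only if $h$ is the order of $2$ modulo $\pi$ times a power of $\pi$. These $h$ form a chain under divisibility, and $2^h-1=\prod_{j\mid h}\Phi_j(2)$. Hence the product of the $\Phi_h(2)$ over odd $h\le\tau$ divides the left-hand side of (4.8). By Möbius inversion,

$$\Phi_h(2)\ge2^{\varphi(h)}\prod_{j\ge1}(1-2^{-j})\ge2^{\varphi(h)-2}.$$

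The sum of $\varphi(h)$ over odd $h\le\tau$ has order $\tau^2$. So (4.8) implies $\tau=O(\sqrt{\log n})$. □

We turn to arbitrary real weights. The classical argument for two-distance sets [9] gives a rank of order $\sqrt n$ only. Indeed, $C=C(\mathbf w)$ satisfies $DC+CD-C\circ C=D^2$, where $\circ$ is the entrywise product, so its rank $r$ obeys $n\le2r+r(r+1)/2$.

To obtain a nearly linear bound we treat close weights and distant weights separately. In the next two propositions, $B$ and $D$ are as in (1.3) for a graph on $m$ nodes, and $r=\operatorname{rank}(DB+BD)$. The spectral norm satisfies $\|B\|\le2m-1$.

The first proposition combines $|\det B|\ge1$ with the known decay of singular values under low displacement rank (see [1]).

**PROPOSITION 6.** *If $1\le d_i\le2$ for all $i$, then $r\ge m/(2\log_2(4m))$.*

*Proof.* The matrix $Q=(D-I)(D+I)^{-1}$ has norm at most $1/3$, and

$$B-QBQ=2(D+I)^{-1}(DB+BD)(D+I)^{-1}.$$

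By telescoping, $B-Q^tBQ^t$ has rank at most $tr$. So all but $tr$ singular values of $B$ are at most $9^{-t}\,2m$. Take $t=\lceil\log_2(2m)\rceil$. If $tr\le m/2$, then $|\det B|\le(2m\,3^{-t})^m<1$. This is impossible because $\det B$ is odd. □

**PROPOSITION 7.** *Let $\lambda>1$, and let $S$ be a set of nodes such that $\max\{d_i/d_j,d_j/d_i\}\ge\lambda$ whenever $i\in S$ and $j\notin S$. Then the rank $\rho$ of $[b_{ij}]_{i\in S,\,j\notin S}$ satisfies*

$$\rho\le r+\frac{2m\log_2(2m)}{\log_2\lambda}.$$

*Proof.* Consider the $2m\times m$ matrix $Y=\begin{bmatrix}I\\B\end{bmatrix}$, in which each node owns two rows. For a positive diagonal matrix $E$, let $V(E)$ be the $m$-dimensional volume spanned by the columns of $(E\oplus E)Y$. Give both rows of node $i$ the multiplier $E_{ii}$. Let $\mu(E)$ be the largest product of multipliers over all sets of $m$ linearly independent rows of $Y$. The minors of $Y$ are integers, so the Cauchy–Binet formula gives

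$$\mu(E)\le V(E)\le V(I)\mu(E),\qquad\text{where }V(I)=\det(I+B^2)^{1/2}\le(2m)^m.\tag{4.9}$$

Let $\Lambda$ be diagonal with entries $\lambda$ on $S$ and $1$ elsewhere. The rows owned by $S$ have rank $|S|+\rho$, and the other rows have rank $m-|S|+\rho$. Hence

$$\mu(\Lambda)\mu(\Lambda^{-1})=\lambda^{|S|+\rho}\lambda^{-|S|+\rho}=\lambda^{2\rho}.\tag{4.10}$$

By the hypothesis on $S$, an ordering of the rows with non-increasing multipliers for $D$ is also one for $\Lambda D$ and for $\Lambda^{-1}D$. The greedy algorithm for a matroid basis of largest weight then selects the same rows in all three cases. Therefore

$$\mu(\Lambda D)\mu(\Lambda^{-1}D)=\mu(D)^2.\tag{4.11}$$

For a subspace $\Gamma\subseteq\mathbb R^{2m}$, take the two factors by which $\Lambda\oplus\Lambda$ and its inverse multiply volumes in $\Gamma$, and call their product $\beta(\Gamma)$. Suppose that $\Gamma$ is enlarged by one dimension. By interlacing of singular values, the first factor is multiplied by a number in $[1,\lambda]$, and the second by a number in $[1/\lambda,1]$. So $\beta$ changes by a factor in $[1/\lambda,\lambda]$.

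Let $\Gamma_1$ and $\Gamma_2$ be the column spaces of $Y$ and of $\begin{bmatrix}D\\-DB\end{bmatrix}$. Their intersection consists of the vectors $YD\mathbf x$ with $(DB+BD)\mathbf x=\mathbf o$. It has codimension $r$ in each of them, so $\beta(\Gamma_1)\le\lambda^{2r}\beta(\Gamma_2)$. On the other hand, (4.9)–(4.11) yield

$$\beta(\Gamma_1)=\frac{V(\Lambda)V(\Lambda^{-1})}{V(I)^2}\ge\frac{\lambda^{2\rho}}{V(I)^2},\qquad\beta(\Gamma_2)=\frac{V(\Lambda D)V(\Lambda^{-1}D)}{V(D)^2}\le V(I)^2.$$

Thus $\lambda^{\rho-r}\le V(I)^2\le(2m)^{2m}$. □

We also need a special case of the Schwartz–Zippel lemma with multiplicities [8]. For a non-zero real polynomial of degree at most $s$ in $k$ variables, the orders of vanishing at the points of $\{0,1\}^k$ sum to at most $s2^{k-1}$.

**THEOREM 8.** *For every graph on $n$ nodes and all positive real weights,*

$$\operatorname{rank}C(\mathbf w)\ge\frac{n}{650\log_2^3(4n)}.$$

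*Proof.* Put $\ell=\log_2(4n)\ge2$ and $b=\lceil32\ell^2\rceil+1$, and let $a_i=\lfloor\log_2d_i\rfloor$. Some residue class modulo $b$ contains $a_i$ for $m\ge n/b$ nodes. Restrict all matrices to these nodes. It suffices to bound the rank $r$ of the restricted matrix $DB+BD$.

Group the nodes into clusters according to the value of $a_i$, and let $k$ be the number of clusters. Proposition 7 applies with $\lambda=2^{b-1}$ to every union $S$ of clusters. It bounds the corresponding rank $\rho$ by

$$\rho^*=r+\frac{m}{16\ell}.$$

Let $E$ be diagonal and constant on each cluster. We claim that

$$\operatorname{rank}(BE-EB)\le4\rho^*.\tag{4.12}$$

Regard the $k$ values of $E$ as variables, and let $s$ be the largest rank attained. We may assume $s>0$. Some $s\times s$ minor is then a non-zero polynomial of degree $s$. At every point of $\{0,1\}^k$ the rank of $BE-EB$ is at most $2\rho^*$, so this minor vanishes there to order at least $s-2\rho^*$. Hence $2^k(s-2\rho^*)\le s2^{k-1}$, which proves (4.12).

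Now take $E=\operatorname{diag}(2^{-a_i})$. The diagonal entries of $ED$ lie in $[1,2)$, and

$$(ED)B+B(ED)=E(DB+BD)+(BE-EB)D.$$

Proposition 6 and (4.12) give $m/(2\ell)\le r+4\rho^*=5r+m/(4\ell)$. So $r\ge n/(20\ell b)$. The assertion follows from $b\le32\ell^2+2\le32.5\,\ell^2$. □

This completes the proof of (1.5). For arbitrary real weights, the exact power of the logarithm remains open.

## 5. Graphs which exclude singular matrices

We now fix the graph and let the weights vary. Denote by $P_4$ and $C_4$ the path and the cycle on four nodes, and by $2K_2$ two disjoint edges. A node is *dominating* if it is adjacent to all others. Let $\mathcal F$ be the graph on six nodes obtained from $2K_2$ by adding two dominating nodes.

A *threshold graph* is built from a single node by repeatedly adding an isolated or a dominating node. These are exactly the graphs without induced $P_4$, $C_4$ or $2K_2$ [7]. We also use Wolk's result that a connected graph without induced $P_4$ or $C_4$ has a dominating node [12].

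**THEOREM 9.** *For a graph $\mathcal G$ the following are equivalent:*

*(a) no principal minor of $C(\mathbf w)$ vanishes, for all positive real weights;*

*(b) the same holds for all positive integer weights;*

*(c) $\overline{\mathcal G}$ has no induced $P_4$, $C_4$ or $\mathcal F$.*

*Proof.* All graph operations below refer to $\overline{\mathcal G}$. For non-singular $C=C(\mathbf w)$ define the $2\times2$ matrix

$$M=U'C^{-1}U-\Sigma,\qquad U=[\mathbf e,\mathbf d],\qquad\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

A single node with $d=t$ has $M=\operatorname{diag}(1/t,t)$. A disjoint union has $M=M_1+M_2+\Sigma$.

Adding a dominating node with $d=t$ borders $C$ with the column $U\mathbf z$, where $\mathbf z=[t,1]'$, and appends the row $(\Sigma\mathbf z)'$ to $U$. The Schur complement of $C$ in the bordered matrix is $-\sigma$, and for $\sigma\ne0$ block inversion gives the new matrix $\widetilde M$, where

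$$\sigma=t+\mathbf z'M\mathbf z,\qquad\widetilde M=M-\frac{M\mathbf z\mathbf z'M}{\sigma}.\tag{5.13}$$

(c) ⇒ (a). For a threshold graph, $C$ is non-singular and $M$ is positive definite. This follows by induction. An isolated node adds the positive semidefinite matrix $[1,t]'[1,t]/t$ to $M$. A dominating node gives $\sigma>0$ and $\widetilde M=(M^{-1}+\mathbf z\mathbf z'/t)^{-1}$.

Since $\mathbf z'\Sigma\mathbf z=2t>0$, a disjoint union of threshold graphs satisfies $\mathbf z'M\mathbf z>0$ for all $t>0$. So its matrix stays non-singular when one dominating node is added.

Condition (c) passes to induced subgraphs, and components correspond to direct summands. It therefore suffices to prove non-singularity for connected $\overline{\mathcal G}$ with at least two nodes. Let $u$ be a dominating node. Each component of $\overline{\mathcal G}-u$ has a dominating node $v$. An induced $2K_2$ in that component would avoid $v$, and would form $\mathcal F$ together with $u$ and $v$. So these components are threshold graphs, and the previous paragraph applies.

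(a) ⇒ (b) is trivial.

(b) ⇒ (c). By scaling, it suffices to make each of the three graphs singular with positive rationals $d_i$. For $P_4$ see (1.4). For $C_4$, with non-adjacent pairs $\{1,2\}$ and $\{3,4\}$, take

$$\mathbf d=[152,\,3016,\,5655,\,1131]'.$$

Then $[-4901,\,2617,\,1020,\,-4036]'$ lies in the kernel.

For $\mathcal F$, give the ends of each edge of $2K_2$ the values $d=17$ and $d=1$, and add a dominating node with $t=19/4$. In (5.13) we get

$$M=\frac1{307}\begin{bmatrix}36&273\\273&612\end{bmatrix},\qquad\sigma=\frac{5476}{307},\qquad\widetilde M=\begin{bmatrix}0&\frac{57}{148}\\[2pt]\frac{57}{148}&-\frac{15219}{87616}\end{bmatrix}.$$

A second dominating node with value $t$ has $\sigma=\frac{131}{74}t-\frac{15219}{87616}$. This vanishes at $t=15219/155104$. □

## 6. Other members of the Comtet class

One might hope to avoid degeneracy by another formula for the off-diagonal entries. Let $\psi$ be a rational function with rational coefficients which is finite and satisfies $\psi(x)\ge1+x$ on $(0,1]$. Let $C_\psi(\mathbf w)$ be the member of the Comtet class with

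$$c_{ij}=d_i\,\psi(d_j/d_i)\qquad\text{for distinct non-adjacent }i,j\text{ with }d_j\le d_i.$$

Examples are $c_{ij}=\theta(d_i+d_j)$ with rational $\theta\ge1$, and $c_{ij}=2\max\{d_i,d_j\}$. None of these scale-invariant rules removes the degeneracy.

**THEOREM 10.** *For each such $\psi$, there are graphs on $n$ nodes with positive integer weights for which (1.1) with $C=C_\psi(\mathbf w)$ has a convex set of KKT points of dimension $n-o(n)$.*

*Proof.* The function $\chi(x)=x/\psi(x^2)$ satisfies $0<\chi(x)\le x$ on $(0,1]$. Hence $\chi(x)=xP_1(x)/P_2(x)$ with integer polynomials $P_1,P_2$ and $P_2(0)\ne0$. Let $s$ be the numerator of $\psi(1)$, and put $u=s|P_2(0)|$ and $y=u/(u+1)$.

For a prime $\pi$ dividing $s$ and for $j\ge1$, the $\pi$-adic valuation of $y^j$ exceeds that of $P_2(0)$. So $P_2(y^j)$ has the same valuation as $P_2(0)$, and $\chi(y^j)$ has positive valuation. Thus the denominators of the $\chi(y^j)$ are coprime to $s$. Given $k$, the Chinese remainder theorem provides a positive integer $N\equiv1\pmod s$ such that $N\chi(y^j)$ is an integer for $1\le j<k$.

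In Proposition 2 take $p=k$, $g_a=y^{2a}$ and $f_{ab}=y^{2a}\psi(y^{2(b-a)})$ for $a\le b$, together with the integers

$$z_{aa}=\frac{N-1}{\psi(1)},\qquad z_{ab}=N\chi(y^{b-a})\quad(a<b).$$

Then $X=N[y^{a+b}]$ has rank one. For all large $n$ we obtain balanced matrices $C_\psi(\mathbf w)$ of rank at most $2n/k$. Their weights are rational and can be scaled to integers. As $k$ is arbitrary, Proposition 1 completes the proof. □

Without scale invariance there is a simple remedy. Scale rational weights to positive integers, so that $d_i+d_j\le1$, and take $C=D+H$. This matrix belongs to the Comtet class. All principal minors of $D^{-1}C=I+2\operatorname{diag}(w_i)H$ are odd, so (1.2) again has at most $2^n-1$ stationary points.

Finally, the continua constructed above contain no local solutions, because the objective is strictly concave in the direction $\mathbf e_i-\mathbf e_j$ for non-adjacent $i,j$. They trap the trajectory from the barycenter, but they do not defeat a random start. For the discrete dynamics, the initial points attracted by linearly unstable fixed points form a null set [11, Theorem 4.10].
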